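# The price of decomposing first: sharp lower bounds for augmented Lagrangian domain decomposition methods in Poisson control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cocquet, Gander and Vieira proposed to solve optimal control problems by decomposing them first and then applying the augmented Lagrangian algorithm. Each iteration of such a method is a minimization in which the subdomains remain coupled. We determine how short this coupling can be made, and at what price, for distributed control of the Poisson equation with cost parameter $\alpha$. We work at the continuous level, with exactly solved subproblems, and allow any choice of relaxed constraints and quadratic penalty.

If the subproblems couple over a distance $r$, then from a zero multiplier at least of order $r^{-4}$ iterations are needed, for every problem with nonzero optimal control. On Cartesian decompositions, penalizing the Neumann jump attains this order. Penalizing the Dirichlet jump, as originally proposed, cannot shorten the coupling on $\mathbb R^d$ by more than a constant factor. For subproblems on $\mathbb R^d$ with no coupling at all beyond a distance $r\le\sqrt2\pi\alpha^{1/4}$, the best possible convergence factor is exactly $1/\cosh^2(r^2/(4\pi\sqrt\alpha))$. In contrast, an optimize-then-decompose method on strips of $\mathbb R^d$ of small width $r$ needs only $O(r^{-1})$ iterations.

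**Key words.** Domain decomposition, optimal control, augmented Lagrangian, lower bounds

**MSC codes.** 49M27, 65N55, 30D15

## 1. Introduction

Parallel methods for the optimal control problem

$$
\min_{y,u}\ \mathcal J(y,u):=\tfrac12\|y-y_{\rm target}\|^2+\tfrac\alpha2\|u\|^2
\quad\text{s.t.}\quad-\Delta y=f+u,\quad y\in H^1_0(\Omega),
\tag{1.1}
$$

can be built in two orders. In the *optimize-then-decompose* approach, a domain decomposition (DD) method is applied to the optimality system, see e.g. [2, 9, 11]. In the *decompose-then-optimize* approach, the state equation is first split into subdomain equations and continuity constraints, which are then passed to an optimization algorithm. The two orders are compared for particular methods in [6, 12].

Cocquet, Gander and Vieira [7] follow the second order, using the augmented Lagrangian algorithm [13]. They keep the fluxes continuous and penalize the Dirichlet jump. They prove for two subdomains that the limit of the iterates, if it exists, is optimal, and they observe between four and seven iterations on up to sixteen subdomains. They also suggest obtaining further methods by penalizing the Neumann jump or the whole state equation.

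We ask how far this family of methods can be improved. Iteration counts alone cannot answer the question. Every iteration solves a subproblem posed on all subdomains together, and as the penalty grows this subproblem tends to (1.1) itself. We therefore also measure its *coupling length*, the distance over which a source influences the computed control (Definition 2.3). We prove the following, always for exactly solved subproblems.

1. On any domain, a method with coupling length $r$ has convergence factor at least $1-O(r^4)$. From a zero multiplier, of order $r^{-4}$ iterations are needed for every problem with nonzero optimal control, even if the method changes at each step (Theorem 3.2).
2. On $\mathbb R^d$, no decomposition and no admissible penalties make the subproblem of [7] more local than (1.1), up to a constant. On Cartesian decompositions of width $H$, with penalty $\rho\ge H$, its coupling length is of order $\alpha^{1/4}+\sqrt{\alpha/(\rho H)}$, capped by the size of the domain. It thus *grows* with the number of subdomains (Theorem 3.4).
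3. On Cartesian decompositions, penalizing the Neumann jump does shorten the coupling, at the optimal price (Theorem 3.5).
4. On $\mathbb R^d$, for subproblems with no coupling beyond a distance $r\le\sqrt2\pi\alpha^{1/4}$, we find the best convergence factor in closed form (Theorem 3.7).

An optimized Schwarz method on strips of $\mathbb R^d$ of small width $r$ needs only $O(r^{-1})$ iterations. At equal locality, it is therefore faster than the whole family by a fourth power.

Our starting point is Rockafellar's interpretation of the augmented Lagrangian algorithm as a dual proximal point method [15], which leads here to the operator $\Delta^2+\alpha^{-1}$. Fourth powers of the subdomain size are familiar from upper bounds for one-level Schwarz preconditioners for this operator [5], and lower bounds are known for specific DD preconditioners, see e.g. [4]. The link between locality and approximation theory was exploited for band matrices in [10]. To our knowledge, neither a lower bound over all augmented Lagrangian relaxations nor the exact optimum was known.

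Section 2 defines the methods and their coupling length. Section 3 proves the four results above. Section 4 makes the comparison with optimize-then-decompose, and Section 5 concludes.

**Notations.** The set $\Omega\subset\mathbb R^d$ is open, $\alpha>0$, and $f,y_{\rm target}\in L^2(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\Omega)$, and $\|\cdot\|_\Gamma$ for the norm of $L^2(\Gamma)$. Symmetric forms are extended to complex functions as Hermitian forms. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d$.

## 2. Decompose-then-optimize methods and their coupling length

Let $\mu_1\ge0$ be the bottom of the spectrum of the Dirichlet Laplacian, and set

$$
X:=\{p\in H_0^1(\Omega):\Delta p\in L^2(\Omega)\},\qquad
a(p,q):=(\Delta p,\Delta q)+\alpha^{-1}(p,q),\qquad
\ell:=(\alpha^{-1}+\mu_1^2)^{-1/4}.
$$

Then $(X,a)$ is a Hilbert space, equal to $H^2\cap H_0^1$ when $\Omega$ is convex, and

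$$
\sup_{p\ne0}\frac{\|p\|^2}{\|p\|_a^2}=\ell^4,\qquad
\|\nabla p\|^2\le\|p\|\,\|\Delta p\|\le\ell^2\|p\|_a^2 .
\tag{2.1}
$$

For $y,u\in L^2(\Omega)$, define the residual

$$\langle c(y,u),q\rangle:=-(y,\Delta q)-(f+u,q),\qquad q\in X.$$

Since the Laplacian is self-adjoint, the constraint in (1.1) is equivalent to $c(y,u)=0$.

To see what this residual contains, decompose a convex $\Omega$ into Lipschitz subdomains $\Omega_j$, and let $\Gamma$ be the union of the interfaces. If $y$ is piecewise $H^2$ and vanishes on $\partial\Omega$, Green's formula gives

$$
\langle c(y,u),q\rangle=\sum_j\int_{\Omega_j}(-\Delta y-f-u)\,q+\int_\Gamma[\partial_{\mathbf n}y]\,q-\int_\Gamma[y]\,\partial_{\mathbf n}q ,
\tag{2.2}
$$

where $[v]=v_i-v_j$ when $\mathbf n$ points from $\Omega_i$ into $\Omega_j$. A method is specified by the residuals it tolerates and by the norm in which it penalizes them.

**Definition 2.1.** *A* multiplier method *is given by a Hilbert space $W$ and a bounded linear map $\gamma:X\to W$. Its step $k\ge1$ computes the solution $(y^k,u^k,w^k)\in L^2\times L^2\times W$ of*

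$$
\min\ \mathcal J(y,u)+(\lambda^{k-1},w)_W+\tfrac12\|w\|_W^2
\quad\text{s.t.}\quad\langle c(y,u),q\rangle=(w,\gamma q)_W\quad\forall q\in X,
\tag{2.3}
$$

*and sets $\lambda^k=\lambda^{k-1}+w^k$.*

By (2.2), the methods proposed in [7] correspond to the following choices. In each case $W$ is an $L^2$ space, the penalty $\rho>0$ may vary in space, and the usual multiplier is $\rho^{1/2}\lambda^k$.

| Method | Penalized quantity $\rho^{-1/2}w$ | $\rho^{1/2}\gamma q$ |
|---|---|---|
| (D) | Dirichlet jump $[y]$ | $-\partial_{\mathbf n}q$ on $\Gamma$ |
| (N) | Neumann jump $[\partial_{\mathbf n}y]$ | $q$ on $\Gamma$ |
| (P) | $-\Delta y-f-u$ | $q$ in $\Omega$ |

Product spaces give combinations of these, and other spaces $W$ give other penalty norms, including nonlocal ones.

The method studied in [7] is (D), with states restricted to be piecewise $H^1$. For bounded convex $\Omega$ and polyhedral interfaces, such states are dense in the feasible set of (2.3). Indeed, $y$ depends continuously on $(u,w)$, and a smooth $w$ supported inside the faces gives a piecewise $H^2$ state. By strong convexity, every minimizing sequence for the subproblem of [7] with an $L^2$ multiplier converges to the solution of (2.3).

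Set

$$s(p,q):=a(p,q)+(\gamma p,\gamma q)_W,\qquad F(q):=-(y_{\rm target},\Delta q)-(f,q).$$

**Lemma 2.2.** *Let $p^k\in X$ solve $s(p^k,q)=F(q)+(\lambda^{k-1},\gamma q)_W$ for all $q\in X$. The unique solution of (2.3) is*

$$y^k=y_{\rm target}+\Delta p^k,\qquad u^k=p^k/\alpha,\qquad w^k=\gamma p^k-\lambda^{k-1}.$$

*Proof.* The residual of this triple is $F(q)-a(p^k,q)=(w^k,\gamma q)_W$, so it is feasible. The derivative of the cost in a feasible direction $(\delta y,\delta u,\delta w)$ is

$$(\Delta p^k,\delta y)+(p^k,\delta u)+(\gamma p^k,\delta w)_W.$$

It vanishes by the homogeneous constraint with $q=p^k$, and the cost is strictly convex. ∎

The case $\gamma=0$ gives the solution $(y^*,u^*)$ of (1.1), with $a(p^*,\cdot)=F$. The optimal cost is $\mathcal J^*=\frac12\|p^*\|_a^2$, and the error $e^k:=p^k-p^*$ satisfies

$$\|y^k-y^*\|^2+\alpha\|u^k-u^*\|^2=\|e^k\|_a^2.$$

Since $\lambda^k=\gamma p^k$ for $k\ge1$, we also take $\lambda^0=\gamma p^0$ for some $p^0\in X$. Then

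$$
s(e^k-e^{k-1},q)=-a(e^{k-1},q)\qquad\forall q\in X.
\tag{2.4}
$$

Thus $e^k=(I-P)e^{k-1}$, where $P=(I+\gamma^*\gamma)^{-1}$ is self-adjoint in $(X,a)$. The endpoints of its spectrum are

$$
\theta:=\inf_{p\ne0}\frac{a(p,p)}{s(p,p)}>0,\qquad\Theta:=\sup_{p\ne0}\frac{a(p,p)}{s(p,p)}\le1,
$$

and the *convergence factor* is $R:=1-\theta$.

We also allow *variable methods*, in which step $k$ uses its own map $\gamma_k$ and the multiplier $\gamma_kp^{k-1}$. For (D), (N) and (P), this is the usual rule of carrying the unscaled multiplier over when $\rho$ changes. Equation (2.4) then holds with the form $s_k$ of step $k$.

We now measure how coupled the subproblem is. Define $K:L^2(\Omega)\to L^2(\Omega)$ by $s(Kg,q)=(g,q)$ for all $q\in X$. By Lemma 2.2, adding $g$ to the source changes the control computed in (2.3) by $-Kg/\alpha$. The operator $K$ is self-adjoint, and

$$
(Kg,g)=\sup_{q\ne0}\frac{|(g,q)|^2}{s(q,q)},\qquad
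\|K\|=\sup_{q\ne0}\frac{\|q\|^2}{s(q,q)}\le\alpha .
\tag{2.5}
$$

**Definition 2.3.** *A bounded operator $M$ on $L^2(\Omega)$ has* reach $r$ *if its distributional kernel is supported in $\{|x_1-x_1'|\le r\}$. The* coupling length *of a multiplier method is*

$$r_\gamma:=\inf\big\{r>0:\ \|K-M\|\le\tfrac14\|K\|\text{ for some }M\text{ of reach }r\big\}.$$

This is a weak notion of locality, since it concerns only one direction and asks only for a rough approximation. Suppose that a linear solver reproduces $K$ to this accuracy with $n$ exchanges between neighboring subdomains of width $H$. Then $r_\gamma\le(n+1)H$. Lower bounds on $r_\gamma$ are therefore lower bounds on the communication that such a solver needs for a single subproblem.

## 3. Convergence analysis

We use two classical facts [3, Chapters 6 and 11]. If $h$ is entire of exponential type at most $r$ and $|h|\le B$ on $\mathbb R$, then

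$$
|h(\xi)|\le Be^{r|\operatorname{Im}\xi|}\ \text{ on }\mathbb C,\qquad|h'|\le rB\ \text{ on }\mathbb R.
\tag{3.1}
$$

For $v\in C_c^\infty(\Omega)$, write $v_\xi:=e^{\mathrm i\xi x_1}v$. If $M$ has reach $r$, then $\xi\mapsto(Mv_\xi,v_\xi)$ is the Fourier transform of a distribution in the variable $x_1-x_1'$ supported in $[-r,r]$. It is therefore entire of exponential type at most $r$.

### 3.1. A lower bound for all multiplier methods

The main tool is an uncertainty principle.

**Lemma 3.1.** *If $\nu>0$ and $s(p,p)\ge\nu\|\partial_1p\|^2$ on $X$, then $r_\gamma\ge\sqrt{\nu\|K\|}/(6\pi)$.*

*Proof.* Put $N=\|K\|$, and let $M$ have reach $r$ with $\|K-M\|\le N/4$. Replacing $M$ by $(M+M^*)/2$, we may take it self-adjoint. Given $0<\eta<1/2$, choose $v\in C_c^\infty(\Omega)$ with $\|v\|=1$ and $(Kv,v)\ge(1-\eta)N$. Set

$$h(\xi):=(Kv_\xi,v_\xi),\qquad m(\xi):=(Mv_\xi,v_\xi).$$

On $\mathbb R$ we have $0\le h\le N$ and $|h-m|\le N/4$, hence $|m-N/2|\le3N/4$. By (3.1), $|m'|\le3Nr/4$, and so

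$$h(\xi)\ge N\big(\tfrac12-\eta-\tfrac34r|\xi|\big)_+,\qquad\int_{\mathbb R}h\ge\frac{N(1-2\eta)^2}{3r}.$$

On the other hand, $2s(q,q)\ge N^{-1}\|q\|^2+\nu\|\partial_1q\|^2$, and the extension of $q\in X$ by zero lies in $H^1(\mathbb R^d)$. With the unitary Fourier transform, (2.5) and the Cauchy–Schwarz inequality give

$$
h(\xi)\le2\int_{\mathbb R^d}\frac{|\hat v(\zeta)|^2\,d\zeta}{N^{-1}+\nu(\zeta_1+\xi)^2},
\qquad\text{hence}\qquad\int_{\mathbb R}h\le2\pi\sqrt{N/\nu}.
$$

Compare the two bounds and let $\eta\to0$. ∎

**Theorem 3.2.** *Let $\Omega$ be any nonempty open set.*

*(i) Every multiplier method satisfies*

$$
\|K\|\le\Theta\,(6\pi r_\gamma)^4,\qquad1-R\le\frac\theta\Theta\le\Big(\frac{6\pi r_\gamma}{\ell}\Big)^4 .
\tag{3.2}
$$

*(ii) Let $u^*\ne0$. Run a variable method from $p^0=0$, with coupling length at most $r$ at every step. If $\|u^k-u^*\|\le\frac12\|u^*\|$, then*

$$
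k\ \ge\ \frac{\alpha\|u^*\|^2}{8\mathcal J^*}\cdot\frac{\alpha}{(6\pi r)^4}.
$$

*Proof.* (i) We have $\|p\|^2\le\|K\|\,s(p,p)$ and $\|\Delta p\|^2\le\Theta\,s(p,p)$. By (2.1), Lemma 3.1 applies with $\nu=(\Theta\|K\|)^{-1/2}$, which gives the first bound. Since $s\le a/\theta$, (2.1) and (2.5) give $\|K\|\ge\theta\ell^4$, and the second bound follows.

(ii) Put $\delta^j=p^j-p^{j-1}$. Testing (2.4) with $\delta^j$ gives

$$
\|e^j\|_a^2=\|e^{j-1}\|_a^2-2s_j(\delta^j,\delta^j)+\|\delta^j\|_a^2\le\|e^{j-1}\|_a^2-s_j(\delta^j,\delta^j).
$$

Hence $\sum_js_j(\delta^j,\delta^j)\le\|p^*\|_a^2=2\mathcal J^*$. By (2.5) and (3.2), $\|\delta^j\|^2\le(6\pi r)^4s_j(\delta^j,\delta^j)$. Therefore

$$
\tfrac14\alpha^2\|u^*\|^2\le\|p^k\|^2\le k\sum_{j=1}^k\|\delta^j\|^2\le2k(6\pi r)^4\mathcal J^*.\qquad∎
$$

**Remark 3.3** (Acceleration). Suppose that $e^k=Q(P)e^0$, where $Q$ is a polynomial of degree $k$ with $Q(0)=1$ and $|Q|\le1$ on $[0,\Theta]$. This includes Chebyshev acceleration. Markov's inequality $|Q'|\le2k^2/\Theta$ and (3.2) give

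$$\|Q(P)\|\ge Q(\theta)\ge1-2k^2(6\pi r_\gamma/\ell)^4.$$

Of order $(\ell/r_\gamma)^2$ steps thus remain necessary in the worst case.

### 3.2. Penalizing the Dirichlet or the Neumann jump

The reference point is the undecomposed problem, $\gamma=0$. It has $\|K\|=\ell^4$, so its coupling length is $\asymp\ell$, by (3.2) and Lemma A.1 in the appendix. On $\mathbb R^d$, $\ell=\alpha^{1/4}$.

A *Cartesian decomposition* of width $H$ is defined as follows. The domain is either $(0,D)^d$, where $D/H\ge2$ is an integer, or $\mathbb R^d$, where we put $D=\infty$. It is cut by the hyperplanes $x_m\in H\mathbb Z$, $1\le m\le d'$, for some $1\le d'\le d$. This includes strips and cubes. Let $\Gamma_1$ be the union of the cuts with $m=1$. Integrating the one-dimensional bound $|v(t)-v(0)|^2\le t\int_0^H|v'|^2$ gives, for $v\in H^1(\Omega)$,

$$
\|v\|^2\le4H\|v\|_{\Gamma_1}^2+H^2\|\partial_1v\|^2,\qquad
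H\|v\|_\Gamma^2\le2d\|v\|^2+H^2\|\nabla v\|^2 .
\tag{3.3}
$$

On these domains we also have $\|\partial_1^2p\|\le\|\Delta p\|$ for $p\in X$, by Fourier expansion.

**Theorem 3.4.** *(i) Let $\Omega=\mathbb R^d$. Then $r_\gamma\ge\alpha^{1/4}/(6\pi)$ in each of the following cases:*

- *the method is (D), with any decomposition and any penalties for which $\gamma$ is bounded;*
- *the decomposition is Cartesian, and the Dirichlet jump is penalized in an arbitrary norm, meaning that $\gamma q$ depends only on $\partial_{\mathbf n}q|_\Gamma$.*

*(ii) For (D) on a Cartesian decomposition, with a constant penalty $\rho\ge H$,*

$$
r_\gamma\asymp\min\Big\{D,\ \alpha^{1/4}+\sqrt{\frac{\alpha}{\rho H}}\Big\}.
\tag{3.4}
$$

*Proof.* (i) By (3.2) it suffices to show that $\|K\|=\alpha$. Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to one on the unit ball.

In the first case, apply $\gamma$ to the functions $\chi(x-z)(x_m-z_m)$ and sum the squared norms over $m$. This shows that $\int_{\Gamma\cap B(z,1)}\rho^{-1}$ is bounded uniformly in $z$. For $q_n(x)=\chi(x/n)$ we then have

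$$\|\gamma q_n\|_W^2=O(n^{d-2}),\qquad\|\Delta q_n\|^2=O(n^{d-4}),\qquad\|q_n\|^2=n^d\|\chi\|^2.$$

In the second case, put $\psi(t)=t-\frac H{2\pi}\sin\frac{2\pi t}H$ and $q_n(x)=\chi(\psi(x_1)/n,\dots,\psi(x_d)/n)$. Since $\psi'=0$ on $H\mathbb Z$, we have $\gamma q_n=0$. Moreover $\|\Delta q_n\|^2=O(n^{d-2})$, while $\|q_n\|^2\gtrsim n^d$ for large $n$.

In both cases $s(q_n,q_n)/\|q_n\|^2\to\alpha^{-1}$, and (2.5) gives $\|K\|=\alpha$.

(ii) *Lower bound.* Apply the first inequality of (3.3) to $\partial_1p$. Since $H\le\rho$, it gives $\|\partial_1p\|^2\le4\rho H\,s(p,p)$. Together with (2.1), this allows us to use Lemma 3.1 with

$$\nu\asymp(\rho H)^{-1}+\alpha^{-1/2}+D^{-2}.$$

For $D<\infty$, testing (2.5) with $\prod_m\sin(\pi x_m/D)$ and using $|\Gamma|\le dD^d/H$ gives

$$\|K\|^{-1}\lesssim\alpha^{-1}+D^{-4}+(\rho H)^{-1}D^{-2}\lesssim\alpha^{-1}+\nu D^{-2}.$$

For $D=\infty$ the same bound holds by the proof of (i). Hence $r_\gamma^{-2}\lesssim(\alpha\nu)^{-1}+D^{-2}$, which is the lower bound in (3.4).

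*Upper bound.* Clearly $r_\gamma\le D$. We apply Lemma A.1, with its notation. Since $\gamma(\phi p)=\phi\,\gamma p-\mathrm i\xi\rho^{-1/2}\mathbf n_1\phi p$, the left side of (A.2) is at most

$$|\xi|\rho^{-1/2}\big(\|p\|_\Gamma\|\gamma q\|_W+\|\gamma p\|_W\|q\|_\Gamma\big).$$

By (3.3) and (A.1), $H^{1/2}\|p\|_\Gamma\lesssim N+HN^{3/4}$, and likewise for $q$. Thus (A.2) holds with

$$\beta\lesssim(\rho H)^{-1/2}\big(N^{1/2}+HN^{1/4}\big).$$

The claim follows from $N\le\alpha$ and $H\le\rho$. ∎

For fixed $\alpha$, $\rho$ and $D<\infty$, the subproblem of [7] therefore couples across a fixed fraction of the whole domain once $H$ is small. This happens even when $\alpha^{1/4}\ll D$, that is, when (1.1) itself is local. The Neumann jump behaves differently.

**Theorem 3.5.** *Consider (N) on a Cartesian decomposition, with $\rho=\delta^4/H$ and $H\le\delta\le\ell$. Then*

$$r_\gamma\asymp\delta,\qquad1-R\asymp(\delta/\ell)^4.$$

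*In particular, the exponent four in Theorem 3.2 is optimal.*

*Proof.* By (3.3), (2.1) and Young's inequality,

$$\|p\|^2\le4\delta^4\|\gamma p\|_W^2+\tfrac12\|p\|^2+\tfrac12H^4\|\Delta p\|^2.$$

Hence $\|K\|\le8\delta^4$. Lemma A.1 applies with $\beta=0$, and gives $r_\gamma\lesssim\delta$.

The second inequality of (3.3) and (2.1) give $\|\gamma p\|_W^2\lesssim\delta^{-4}(\ell^4+H^2\ell^2)\|p\|_a^2$. Together with (3.2), we obtain

$$(\delta/\ell)^4\lesssim\theta\lesssim(r_\gamma/\ell)^4\lesssim(\delta/\ell)^4.\qquad∎$$

### 3.3. Fourier analysis and the best convergence factor

Let now $\Omega=\mathbb R^d$ and

$$L:=\Delta^2+\alpha^{-1},\qquad\sigma:=\frac{r^2}{4\pi\sqrt\alpha}.$$

A dilation reduces the statements below to $\alpha=1$, which we assume in the proofs and in the next formulas. Define

$$
b:=\frac{\pi^2}{r^2}-\frac{r^2}{4\pi^2},\qquad
E(\xi):=\frac{\sin^2\big(\frac r2\sqrt{\xi^2+b}\big)}{\cosh^2\sigma},\qquad
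h_*(\xi):=\frac{1-E(\xi)}{1+\xi^4}.
$$

Functions of the form $\cos(r\sqrt{\xi^2+b})$ are classical analogues of the Chebyshev polynomials, see [1]. Our value of $b$ is chosen so that

$$\tfrac r2\sqrt{b\pm\mathrm i}=\tfrac\pi2\pm\mathrm i\sigma.$$

Hence $E=1$ at the four zeros of $1+\xi^4$. It follows that $h_*$ is even, entire of exponential type at most $r$, and $O(\xi^{-4})$ on $\mathbb R$.

**Lemma 3.6.** *Let $M$ be self-adjoint with reach $r$. If $c_1L^{-1}\le M\le c_2L^{-1}$ with $c_1,c_2>0$, then $c_1\le c_2\tanh^2\sigma$.*

*Proof. Step 1: reduction to one variable.* Fix $v\in C_c^\infty(\mathbb R^d)$ with $\|v\|=1$, and set $v^n(x)=n^{-d/2}v(x/n)$. By (3.1), the entire functions $(Mv^n_\xi,v^n_\xi)$ are bounded by $\|M\|e^{r|\operatorname{Im}\xi|}$. By Montel's theorem, a subsequence converges to an entire function $h$ of exponential type at most $r$. For real $\xi$ we have $(L^{-1}v^n_\xi,v^n_\xi)\to(1+\xi^4)^{-1}$, and so

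$$
c_1\le(1+\xi^4)h(\xi)\le c_2\qquad\text{on }\mathbb R.
\tag{3.5}
$$

Replacing $h$ by its even part preserves these properties.

*Step 2: a summation identity.* Since $h$ is even, the function $\Phi(z):=z^2h\big(\sqrt{z^2/r^2-b}\big)$ is entire. It is even, has exponential type at most one, and is $O(z^{-2})$ on $\mathbb R$. By the Paley–Wiener theorem, the continuous function $t\mapsto\int\Phi(z)e^{-\mathrm itz}dz$ is supported in $[-1,1]$, so it vanishes at all odd integers. Poisson summation gives $\sum_{k\in\mathbb Z}(-1)^k\Phi(k\pi)=0$, that is,

$$
\sum_{k\ge1}(-1)^kk^2h(\xi_k)=0,\qquad\xi_k:=\sqrt{k^2\pi^2/r^2-b}>0 .
\tag{3.6}
$$

*Step 3: comparison with $h_*$.* Put $\omega_k:=k^2/(1+\xi_k^4)$. By (3.5) and (3.6),

$$c_1\sum_{k\text{ odd}}\omega_k\le c_2\sum_{k\text{ even}}\omega_k.$$

Step 2 also applies to $h_*$. The value $1-E(\xi_k)$ is $\tanh^2\sigma$ for odd $k$ and $1$ for even $k$. Hence

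$$\sum_{k\text{ even}}\omega_k=\tanh^2\sigma\sum_{k\text{ odd}}\omega_k,$$

and the claim follows. ∎

**Theorem 3.7.** *Let $\Omega=\mathbb R^d$ and*

$$R_*(r):=\frac1{\cosh^2\big(r^2/(4\pi\sqrt\alpha)\big)}.$$

*(i) Every multiplier method whose operator $K$ has reach $r$ satisfies $R\ge R_*(r)$.*

*(ii) If $r\le\sqrt2\pi\alpha^{1/4}$, there is such a method with $R=R_*(r)$.*

*(iii) Let $r\le\sqrt2\pi\alpha^{1/4}$, and take any decomposition whose subdomains have width at most $H$ in the direction $x_1$. There is a multiplier method that keeps the state equation exactly in each subdomain, whose operator $K$ has reach $r+2H$, and for which $R\le R_*(r)$.*

*Proof.* (i) By (2.5), $\theta L^{-1}\le K\le\Theta L^{-1}$. Lemma 3.6 gives $1-R=\theta\le\tanh^2\sigma$.

(ii) Let $\mathcal E$ be any nonnegative self-adjoint operator on $(X,a)$ of norm less than one. Choose

$$W=(X,a),\qquad\gamma=\big(\mathcal E(I-\mathcal E)^{-1}\big)^{1/2}.$$

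This method has $P=I-\mathcal E$, $R=\|\mathcal E\|$ and $K=(I-\mathcal E)L^{-1}$.

The assumption on $r$ means that $b\ge0$. Then $0\le E\le R_*(r)$ on $\mathbb R$, and the upper bound is attained. Take for $\mathcal E$ the Fourier multiplier $\mathcal E_*$ with symbol $E(|\zeta|)$. The resulting operator $K_*$ has symbol $h_*(|\zeta|)$. As a function of $\zeta_1$, this symbol is entire of exponential type at most $r$, so $K_*$ has reach $r$ by the Paley–Wiener theorem.

(iii) The spaces $H_0^2(\Omega_j)$ are mutually $a$-orthogonal. Let $\Pi_0$ be the $a$-orthogonal projection onto their closed sum, and let $\Pi=I-\Pi_0$. Use the construction in (ii) with $\mathcal E=\Pi\mathcal E_*\Pi$. Then $R\le R_*(r)$. Moreover $\gamma$ vanishes on each $H^2_0(\Omega_j)$, so the constraint in (2.3) implies $-\Delta y=f+u$ in $\Omega_j$.

The operator $K_0:=\Pi_0L^{-1}$ solves independent problems in the spaces $H_0^2(\Omega_j)$. It therefore enlarges supports by at most $H$ in the direction $x_1$. View $L$ as a map from $H^2$ to $H^{-2}$. From $I-\mathcal E=\Pi_0+\Pi(I-\mathcal E_*)\Pi$ we get

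$$K=K_0+(I-K_0L)\,K_*\,(I-LK_0).$$

Since $L$ does not enlarge supports, $K$ has reach $r+2H$. ∎

Thus methods that relax only interface conditions approach the optimum as $H/r\to0$. The penalty norms in (ii) and (iii) are in general nonlocal, and serve only to show that (i) cannot be improved.

## 4. Comparison with optimize-then-decompose

The fourth power is not forced by locality alone. Let $\Omega=\mathbb R^d$, so that $\ell=\alpha^{1/4}$. As in [2], the optimality system is a single equation for $z^*=y^*+\mathrm i\sqrt\alpha\,u^*$:

$$
-\Delta z+\mathrm i\ell^{-2}z=f+\mathrm i\ell^{-2}y_{\rm target}.
\tag{4.1}
$$

Take the overlapping strips $S_j=\{|x_1-jH|<H\}$, and set $\tau=e^{\mathrm i\pi/4}/\ell$ and $z_j^0=0$. Let $z_j^k$ solve (4.1) in $S_j$ with

$$
(\pm\partial_1+\tau)z_j^k=(\pm\partial_1+\tau)z_{j\pm1}^{k-1}\qquad\text{at }x_1=(j\pm1)H .
$$

Each step consists of independent problems of width $2H$. Optimized Schwarz methods of this kind are well studied [9, 11]. We give a short proof of the estimate needed for the comparison.

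**Proposition 4.1.** *If $H\le\ell$, then for $k\ge1$*

$$
\sum_j\|z_j^k-z^*\|^2_{L^2(S_j)}\lesssim\big(1+\sqrt2H/\ell\big)^{-k}\big(\alpha\|f\|^2+\|y_{\rm target}\|^2\big).
$$

*Proof.* Scale to $\ell=1$, and take the Fourier transform in $x_2,\dots,x_d$, with variable $\omega$. Put $\kappa=\sqrt{|\omega|^2+\mathrm i}$ and $t=x_1-jH$. The error in $S_j$ is $A\varphi_0+B\varphi_1$, where $\varphi_0=\cosh\kappa t$ and $\varphi_1=\kappa^{-1}\sinh\kappa t$.

Since $0<\arg\kappa\le\pi/4$, both $|\cosh\kappa t|$ and $|\sinh\kappa t|$ are nondecreasing for $t\ge0$. In particular, for $\varphi=\varphi_0$ or $\varphi_1$,

$$Q:=|\varphi'|^2+|\varphi|^2\ge|\cosh\kappa t|^2\ge1.$$

Integration by parts gives $(\varphi'\bar\varphi)(H)=\int_0^H(|\varphi'|^2+\kappa^2|\varphi|^2)$. The real parts of $\bar\tau$ and $\bar\tau\kappa^2$ are at least $1/\sqrt2$. The numbers $m_i:=(\varphi_i'+\tau\varphi_i)(H)$ therefore satisfy

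$$
|m_i|^2\ge Q(H)+\sqrt2\int_0^HQ\ge1+\sqrt2H,\qquad\max_{|t|\le H}|\varphi_i(t)|\le|m_i|.
\tag{4.2}
$$

The strip receives the Robin data $Am_0\pm Bm_1$ and sends the data $\tau A\pm B$ to its neighbors. Let $G_k$ be the sum of the squared $L^2$ norms of all error data received at step $k$. The parallelogram law and (4.2) give

$$G_{k+1}\le\frac{G_k}{1+\sqrt2H},\qquad\sum_j\|z_j^k-z^*\|_{L^2(S_j)}^2\le HG_k.$$

Finally, (3.3) and (4.1) give $HG_1\lesssim\|z^*\|^2+\|\Delta z^*\|^2=\|f\|^2+\|y_{\rm target}\|^2$. ∎

Fix $\alpha$ and any data with $u^*\ne0$, and let $H\to0$. This method halves the error in the control in $O(H^{-1})$ iterations. By Theorem 3.2, every multiplier method with coupling length $O(H)$, started from zero, needs at least of order $H^{-4}$ iterations.

The gap is already large for moderate widths. For $r=2H=\alpha^{1/4}$, the Schwarz interface errors contract by a factor below $0.77$ per step. Every multiplier method of reach $r$ has $R>0.993$.

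## 5. Conclusions

For Poisson control, augmented Lagrangian methods with exactly solved subproblems pay for decoupling at a fourth-power rate, whichever constraints they relax. On $\mathbb R^d$, and for reach at most $\sqrt2\pi\alpha^{1/4}$, we found the best convergence factor exactly. The choice of the relaxed constraint decides whether any decoupling takes place. On Cartesian decompositions of $\mathbb R^d$, relaxing the Neumann jump achieves it at the optimal rate, while relaxing only the Dirichlet jump does not achieve it in any penalty norm.

These results are consistent with the small iteration counts in [7], which do not include the work inside the subproblems. Our lower bounds on iteration counts do not cover inexact inner solves, splitting methods such as ADMM, or coarse corrections. These are natural ways for the decompose-then-optimize approach to get past the limit found here.

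## Appendix A. An upper bound for the coupling length

We conjugate $K$ by exponentials, as in [8], and then average, as in the theory of band-dominated operators [14].

Put $N=\|K\|$ and $\phi=e^{\mathrm i\xi x_1}$ with $\xi\in\mathbb R$. Let $p=Kg$ and $q=Kg'$, where $\|g\|=\|g'\|=1$. Since $s(p,p)\le N$, we have

$$
\|p\|\le N,\qquad\|\Delta p\|\le N^{1/2},\qquad\|\gamma p\|_W\le N^{1/2},\qquad\|\nabla p\|\le N^{3/4},
\tag{A.1}
$$

and likewise for $q$.

**Lemma A.1.** *Suppose that, for all such $\xi$, $p$ and $q$,*

$$
\big|(\gamma(\phi p),\gamma q)_W-(\gamma p,\gamma(\bar\phi q))_W\big|\le\beta N|\xi| .
\tag{A.2}
$$

*Then $r_\gamma\lesssim N^{1/4}+\beta$.*

*Proof.* We have $\Delta(\phi p)=\phi(\Delta p+2\mathrm i\xi\partial_1p-\xi^2p)$, so multiplication by $\phi$ preserves $X$. By the definition of $K$,

$$((\phi K-K\phi)g,g')=s(\phi p,q)-s(p,\bar\phi q).$$

On the right, the terms $(\phi\Delta p,\Delta q)$ and $\alpha^{-1}(\phi p,q)$ cancel. With (A.1) and (A.2), we obtain

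$$
\|K-\bar\phi K\phi\|\le N\big((4N^{1/4}+\beta)|\xi|+2N^{1/2}\xi^2\big).
\tag{A.3}
$$

Fix a real even Schwartz function $\psi$ with integral one and with Fourier transform supported in $[-1,1]$. Set

$$M:=\int_{\mathbb R}\psi(t)\,e^{-\mathrm itx_1/r}Ke^{\mathrm itx_1/r}\,dt.$$

The kernel of $M$ is that of $K$ multiplied by $\int\psi(t)e^{-\mathrm it(x_1-x_1')/r}dt$, so $M$ has reach $r$. By (A.3),

$$\|K-M\|\lesssim N\Big(\frac{N^{1/4}+\beta}{r}+\frac{N^{1/2}}{r^2}\Big).$$

Hence $\|K-M\|\le N/4$ when $r$ is a sufficiently large constant multiple of $N^{1/4}+\beta$. ∎
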